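# Delay-coordinate kernels and the Pinsker factor of ergodic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** At fixed bandwidth, kernel operators built from many delay coordinates annihilate the continuous spectrum of the Koopman operator. We show that with a shrinking bandwidth the dividing line is set by entropy instead. Consider an invertible, aperiodic ergodic system generated by a bounded observation map $F$, and the bistochastically normalized Gaussian kernel with $Q$ delays and bandwidth $s/Q$. As $Q\to\infty$ and then $s\to\infty$, its integral operator converges, in mean square over the delay window, to the projection $\Pi$ onto the Pinsker factor, the largest factor of zero entropy. For $C^2$ diffeomorphisms of compact manifolds and Hölder $F$, it converges strongly without averaging. For $N$ samples of a typical trajectory, $L\log N$ delays and bandwidth $c/\log N$, there is a sharp threshold. As $N\to\infty$ and then $L\to\infty$, the window-averaged limit along the trajectory is $\Pi$ if $c>2\|F-\Pi F\|^2$, and the identity if $c<2\|F-\Pi F\|^2$. No mixing assumption is needed.

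## 1. Introduction

Time series from nonlinear systems often superpose processes that can be predicted far into the future on processes that cannot. Separating the two from measurements alone is a basic step in dimension reduction and forecasting. The operator-theoretic approach looks for the predictable part among the eigenfunctions of the Koopman operator.

Das and Giannakis [1] connected this approach to kernel methods. They proved that a Markov operator built from $Q$ delay coordinates converges, as $Q\to\infty$ at fixed bandwidth, to a compact operator commuting with the Koopman group. The limit vanishes on the continuous spectrum. They read this as a tradeoff between reconstructing the state space and representing the mixing dynamics, and they raised the problem of understanding delay kernels in the presence of continuous spectrum.

Later work constructed approximate Koopman eigenfunctions from finite windows, with bounds that depend on spectral gaps of the kernel operator [2]. Other methods approximate Koopman spectral measures [3–5]. Spectral type, however, does not determine predictability. The horocycle and geodesic flows of a compact hyperbolic surface both have countable Lebesgue spectrum. Yet every finite-valued measurement of the first is determined by its remote past, while every such measurement of the second is independent of it. The canonical predictable part of a system is its *Pinsker factor* [6].

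The main contribution of this paper is to show that the Gaussian delay kernel of [1] extracts exactly this factor, once it is normalized bistochastically and its bandwidth shrinks at the appropriate rate. This holds for every invertible, aperiodic ergodic system with a bounded, generating observation map, in an iterated limit and in mean square over the delay window. It also holds for matrices computed from almost every single trajectory, where we determine the critical bandwidth with its exact constant.

We further show that, on windows much longer than $\log N$, no positive-semidefinite bistochastic matrices of trace $o(N)$ retain more than the Pinsker factor. Finally, no method can dispense with the iterated limit for all systems.

## 2. Assumptions and statement of main results

**Assumption 1.** $T$ is an invertible, ergodic, measure-preserving transformation of a non-atomic standard probability space $(X,\mu)$. The observation map $F:X\to\mathbb R^d$ is measurable, with $|F|\le B$. The functions $F\circ T^j$, $j\in\mathbb Z$, generate the $\sigma$-algebra of $X$ modulo $\mu$.

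The generating condition can always be arranged by passing to the factor generated by $F$. Flows are included by taking $T=\Phi^{\Delta t}$. The data are the values of $F$ at the points $x_n=T^nx_0$.

**The Pinsker factor.** Let $Uf=f\circ T$ be the Koopman operator on real $L^2(\mu)$, whose norm we write as $\|\cdot\|$. The Pinsker algebra is the largest invariant $\sigma$-algebra on which $T$ has zero entropy. Let $\mathcal Z$ be its $L^2$ space and $\Pi$ the orthogonal projection onto $\mathcal Z$. Put

$$f^\perp=f-\Pi f,\qquad v=\|F^\perp\|^2 .$$

The operator $U$ has Lebesgue spectrum on $\mathcal Z^\perp$ [6]. Thus $\mathcal Z$ carries all the point and singular continuous spectrum, and it may carry absolutely continuous spectrum as well.

**Kernel integral operators.** As in [1], let

$$d_Q^2(x,y)=\frac1Q\sum_{q=0}^{Q-1}|F(T^qx)-F(T^qy)|^2,\qquad k(x,y)=e^{-d_Q^2(x,y)/\epsilon}.$$

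Set $\mu_N=N^{-1}\sum_{n<N}\delta_{x_n}$ and $\mu_\infty=\mu$. The kernel $k$ is a symmetric, positive, continuous function of delay vectors in a compact set. Hence [7] there is a unique positive function $u$, bounded above and away from zero, such that

$$p(x,y)=u(x)k(x,y)u(y)\quad\text{satisfies}\quad\int p(x,y)\,d\mu_N(y)=1 .$$

Let $P=P_{Q,N,\epsilon}$ be the operator on $L^2(\mu_N)$ with kernel $p$. For finite $N$ it is the doubly stochastic matrix $[p(x_n,x_m)/N]$, and we put $\tau=N^{-1}\operatorname{tr}P$. For $N=\infty$ we put $\tau=0$.

This normalization is standard in manifold learning [8], but differs from the one used in [1] at finite $Q$. The limiting kernel in [1] has constant row integrals, so for that kernel the two normalizations agree.

**Delay windows.** For a scalar or vector-valued observable $f$, let

$$Hf(x)=\big(f(x),f(Tx),\dots,f(T^{Q-1}x)\big).$$

For finite $N$, this is the Hankel matrix of $f$. For two windows write $(a,b)_Q=Q^{-1}\sum_qa_q\cdot b_q$, with norm $|\cdot|_Q$. For window-valued functions write $\langle A,A'\rangle_*=\int(A,A')_Q\,d\mu_N$, with norm $\|\cdot\|_*$. Operators act componentwise. Our measure of error is

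$$e(f)=\|PHf-H\Pi f\|_*=\Big(\frac1Q\sum_{q=0}^{Q-1}\|PU^qf-U^q\Pi f\|^2_{L^2(\mu_N)}\Big)^{1/2}.$$

**Theorem 1.** *Let Assumption 1 hold, and take $N=\infty$ and $\epsilon=s/Q$. For every $f\in L^2(\mu)$:*

*(i) $\lim_{s\to\infty}\limsup_{Q\to\infty}e(f)=0$. In particular, the Markov operators $Q^{-1}\sum_{q<Q}U^{-q}PU^q$ converge strongly to $\Pi$ in this limit.*

*(ii) If $T$ is a $C^2$ diffeomorphism of a compact manifold and $F$ is Hölder continuous, then $\lim_{s\to\infty}\limsup_{Q\to\infty}\|Pf-\Pi f\|=0$.*

In the data-driven version, the number of delays grows together with the number of samples.

**Theorem 2.** *Let Assumption 1 hold, and take $Q=\lceil L\log N\rceil$ and $\epsilon=c/\log N$ with $c>0$. For every $f\in L^2(\mu)$ and $\mu$-a.e. $x_0$:*

*(i) If $c>2v$, then $\displaystyle\lim_{L\to\infty}\limsup_{N\to\infty}\big(e(f)+\tau\big)=0$.*

*(ii) If $c<2v$, then $\displaystyle\lim_{L\to\infty}\limsup_{N\to\infty}\big(\|PHf-Hf\|_*+1-\tau\big)=0$.*

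Since $v\le\|F-\int F\,d\mu\|^2$, any $c$ above twice the variance of the data falls under (i).

**Corollary 3 (spectral convergence).** *Fix $\lambda\in(0,1)$. Let $E$ be the orthogonal projection onto the eigenvectors of $P$ with eigenvalue above $\lambda$, and let $Sh(x_n)=h(x_{(n+1)\bmod N})$. Under the hypotheses and in the limit of Theorem 2(i), $N^{-1}\operatorname{rank}E\to0$ and*

$$\|(ES)^jE\,Hf-HU^j\Pi f\|_*\to0\qquad\text{for every } j\ge0 .$$

So the Galerkin compression of the shift to a vanishing fraction of the eigenvectors recovers the moments of the spectral measure of $\Pi f$. That measure contains the whole singular part of the spectral measure of $f$.

The next theorem shows that changing the kernel cannot enlarge what is retained.

**Theorem 4.** *Let Assumption 1 hold and $f\in\mathcal Z^\perp$. For $\mu$-a.e. $x_0$ the following is true. Let $P_N$ be any symmetric, positive-semidefinite, doubly stochastic $N\times N$ matrices, possibly depending on $x_0$, with $\operatorname{tr}P_N=o(N)$. If $Q/\log N\to\infty$ and $Q/N\to0$, then $\|P_NHf\|_*\to0$.*

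**The role of the second limit.** Call a sequence of parameters $(Q,N,\epsilon)$ *admissible* if $Q\to\infty$ and either $N=\infty$ throughout, or $N<\infty$ with $Q/N\to0$ and $Q/\log\log N\to\infty$. The following condition is needed only in Theorem 5(ii).

**Assumption 2.** There is a dense subset of $\mathcal Z$ consisting of bounded functions $g$ with the following property. For each $\delta>0$ there is $\gamma<1$ such that the essential range of $Hg$ in $\mathbb R^Q$ is covered by $\exp(O(Q^\gamma))$ cubes of side $\delta$.

**Theorem 5.** *Let Assumption 1 hold and $f\in L^2(\mu)$. In (i) and (ii), statements for finite $N$ hold for $\mu$-a.e. $x_0$.*

*(i) Along an admissible sequence with $\epsilon Q$ bounded, $\|PHf-Hf\|_*\to0$ if $f\in\mathcal Z$, and $\liminf\|PHf\|_*>0$ for every nonzero $f\in L^2(\mu)$.*

*(ii) Under Assumption 2, one limit suffices. Namely, $e(f)\to0$ for $N=\infty$ and $\epsilon=(\log Q)/Q$. Also, $e(f)+\tau\to0$ for $Q=\lceil\log N\log\log N\rceil$ and $\epsilon=c/\log N$ with $c>2v$.*

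*(iii) No sequence of statistics $v_N(F(x_0),\dots,F(x_{N-1}))$ converges in probability to $v$ for all systems satisfying Assumption 1, even among those with $F$ valued in $\{0,1\}$.*

Since $\|HF-H\Pi F\|_*^2\to v$, part (iii) excludes any scheme that recovers $H\Pi F$ for all systems in one limit.

**Remark.** Several earlier results are close in spirit.

- Furstenberg [9] showed that a zero-entropy signal can be filtered from independent white noise. Proposition 11 is a quantitative relative of this fact, for the zero-entropy factor of an arbitrary bounded signal.
- Landa, Coifman and Kluger [10] showed that bistochastic normalization, with the diagonal removed, corrects for independent high-dimensional noise at fixed $N$ and $\epsilon$.
- Biroli and Mézard [11] found bandwidth transitions for kernel density estimates of independent samples in dimension proportional to $\log N$.
- Windows of logarithmic length appear in recurrence theorems [12] and in the denoising of chaotic series [13].
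- The complexity of time-averaged metrics such as $d_Q$ is studied in [14], and entropic transport between block distributions in [15].

In our setting no noise model is given. The role of noise is played by $F^\perp$, which need not be independent of the Pinsker factor and has no prescribed mixing rate. To our knowledge, neither the limit $\Pi$ for delay kernels nor the threshold $2v$ has appeared before.

**Outline of the paper.** Section 3 collects facts from entropy theory. Section 4 proves the two main estimates: a comparison with Gaussian noise shows that $P$ retains $\mathcal Z$, and a martingale argument shows that it removes $\mathcal Z^\perp$. Theorems 1 and 4 are proved in Section 5, and the remaining results in Section 6. Section 7 gives examples.

## 3. Overview of entropy theory for dynamical systems

Assumption 1 is in force from now on. Unspecified limits are along admissible sequences. For finite $N$, each statement holds for $x_0$ outside a null set. This set may depend on the observables and on a tolerance $\delta$, but not on the sequence. Countably many tolerances suffice. We also discard periodic $x_0$.

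For a finite partition $\alpha$, write $\mathcal A_j=\sigma(T^{-i}\alpha:i\le j)$ and $\mathcal A_{-\infty}=\bigcap_j\mathcal A_j$. We use three classical facts, all modulo null sets.

**(F1)** The algebra $\mathcal A_{-\infty}$ is contained in the Pinsker algebra. If $\alpha$ is Pinsker-measurable, then $\alpha$ is $\mathcal A_{-\infty}$-measurable [6].

**(F2)** Let $T'$ be an automorphism of a standard probability space. Let $\mathcal C\supset T'^{-1}\mathcal C$ be a $\sigma$-algebra whose translates generate the whole $\sigma$-algebra. Then $\mathcal C$ contains the Pinsker algebra of $T'$ (Rokhlin–Sinai; see [6]).

**(F3)** For a $C^2$ diffeomorphism of a compact manifold with an invariant probability measure, the Pinsker algebra consists of the measurable unions of stable manifolds [16, Theorem B]. Two points lie on the same stable manifold when their forward orbits approach each other exponentially.

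**Lemma 6.** *For $\phi\in L^1(\mu)$, let $A_Q\phi=Q^{-1}\sum_{q<Q}U^q\phi$. Then $\int|A_Q\phi-\int\phi\,d\mu|\,d\mu_N\to0$. In particular, $\langle Hf,Hg\rangle_*\to\langle f,g\rangle$ for $f,g\in L^2(\mu)$.*

*Proof.* For every $\psi\in L^1(\mu)$ we have $\limsup\int|A_Q\psi|\,d\mu_N\le\|\psi\|_{L^1}$. This is clear for $N=\infty$. For finite $N$, the integral is at most $N^{-1}\sum_{n<N+Q}|\psi(x_n)|$, and Birkhoff's theorem applies. The claim is immediate when $\phi$ is a constant plus $g-Ug$ with $g$ bounded, and such functions are dense in $L^1(\mu)$. ∎

**Lemma 7.** *Let $f\in L^2(\mu;\mathbb R^m)$ and $\eta>0$. There are a finite partition $\alpha$, an integer $R\ge1$ and bounded functions $f_0,f_1$ such that:*

*(i) $\|f_0-\Pi f\|<\eta$ and $\|f_1-f^\perp\|<\eta$;*

*(ii) $f_0$ is $\mathcal A_{-\infty}$-measurable, $f_1$ is $\mathcal A_0$-measurable, and $\mathbb E[f_1\mid\mathcal A_{-R}]=0$.*

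*Proof.* Choose a simple Pinsker-measurable $f_0$ within $\eta$ of $\Pi f$, and a simple $g$ within $\eta/2$ of $f^\perp$. Let $\alpha$ be their joint level partition. By (F1), applied to the level partition of $f_0$, this function is $\mathcal A_{-\infty}$-measurable. Put $f_1=g-\mathbb E[g\mid\mathcal A_{-R}]$. As $R\to\infty$, reverse martingale convergence and (F1) give

$$\|g-f_1\|\to\|\mathbb E[g\mid\mathcal A_{-\infty}]\|\le\|\Pi g\|=\|\Pi(g-f^\perp)\|<\eta/2 .\qquad∎$$

For a function $M$ with finitely many values, $\operatorname{Ent}(M)$ denotes the Shannon entropy of its distribution under $\mu_N$.

**Lemma 8.** *Let $f$ have components in $\mathcal Z$, and let $\delta>0$. Along any admissible sequence there are window-valued functions $M$, each taking finitely many values, with uniformly bounded entries and*

$$\limsup\|Hf-M\|_*\le\delta,\qquad\operatorname{Ent}(M)=o(Q).$$

*Under Assumption 2 one can have $\operatorname{Ent}(M)=O(Q^\gamma)$ for some $\gamma<1$.*

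*Proof.* By subadditivity of entropy we may assume that $f$ is scalar. Take a simple $g\in\mathcal Z$ with $\|f-g\|\le\delta$, and put $M=Hg$. Lemma 6 gives the first bound.

Let $h_r$ be the entropy of $(g,Ug,\dots,U^{r-1}g)$ under $\mu$, so that $h_r/r\to0$. Cover the window by $\lceil Q/r\rceil$ consecutive blocks of length $r$. Under $\mu_N$, the law of each block is within $Q/N$ in total variation of the law of the first. The latter converges to its law under $\mu$. Hence $\limsup\operatorname{Ent}(M)/Q\le h_r/r$ for every $r$.

Under Assumption 2, take $g$ from the dense set with $\|f-g\|\le\delta/2$, and let $M(x)$ be the center of a covering cube containing $Hg(x)$. ∎

## 4. Bistochastic kernel operators from delay-coordinate data

Write $s=\epsilon Q$ and $Y=HF$. Then $k(x,y)=\exp(-|Y(x)-Y(y)|^2/s)$, with the Euclidean norm of $\mathbb R^{dQ}$. Let $\pi=p\cdot(\mu_N\times\mu_N)$. This is a symmetric probability measure with both marginals equal to $\mu_N$.

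### 4.1. Bounds on the kernel

**Lemma 9.** *We have $p\le e^{8B^2/\epsilon}$. For finite $N$, also $p\le Nk\le N$ on the samples.*

*Proof.* Put $\bar u=\int u\,d\mu_N$. Since $e^{-4B^2/\epsilon}\le k\le1$, the normalization gives

$$e^{-4B^2/\epsilon}u(x)\bar u\le1\le u(x)\bar u .$$

Integrating the right inequality yields $\bar u\ge1$. The left one then yields $u\le e^{4B^2/\epsilon}$. For finite $N$, the diagonal entry $u(x_n)^2/N$ of $P$ is at most $1$. ∎

### 4.2. Comparison with Gaussian noise

Let $x\sim\mu_N$. Let $W=(W_0,\dots,W_{Q-1})\in\mathbb R^{dQ}$ be independent of $x$, with density proportional to $e^{-|w|^2/s}$. Put $V=Y(x)+W$. Given $V$, draw $x'$ independently from the conditional law of $x$. The Markov operator $\Gamma h(x)=\mathbb E[h(x')\mid x]$ is self-adjoint on $L^2(\mu_N)$, and

$$\langle h,\Gamma h\rangle=\mathbb E\big(\mathbb E[h(x)\mid V]\big)^2 .$$

So $\langle h,(I-\Gamma)h\rangle$ is the least mean-square error in estimating $h$ from a noisy delay vector.

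**Lemma 10.** *As quadratic forms, $0\le\Gamma\le P\le I$. Consequently, in $L^2(\mu_N)$,*

$$\|Ph\|^2\le\langle h,Ph\rangle,\qquad\|(I-P)h\|^2\le\langle h,(I-\Gamma)h\rangle .\tag{1}$$

*Proof.* Let $(x,y)\sim\pi$ be independent of $W$, and put $Z=\frac12(Y(x)+Y(y)+W)$. By the parallelogram law, the density of $(x,y,Z)$ with respect to $\mu_N\times\mu_N\times dz$ is proportional to

$$u(x)e^{-2|z-Y(x)|^2/s}\;u(y)e^{-2|z-Y(y)|^2/s}.$$

Thus $x$ and $y$ are conditionally independent and identically distributed given $Z$. This is the familiar Markov property of the Schrödinger bridge at its midpoint [17]. It follows that

$$\langle h,Ph\rangle=\mathbb E\big(\mathbb E[h(x)\mid Z]\big)^2=\mathbb E\big(\mathbb E[h(x)\mid Z,y]\big)^2 .$$

Reflecting $Y(y)$ through $Z$ gives $2Z-Y(y)=Y(x)+W=V$. Hence $V$ is a function of $(Z,y)$, and Jensen's inequality yields $\langle h,Ph\rangle\ge\langle h,\Gamma h\rangle$. Finally, $P\le I$ because $P$ is bistochastic. ∎

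### 4.3. Behavior on the zero-entropy subspace

**Proposition 11.** *(i) Suppose that $s$ is bounded, or that Assumption 2 holds and $s\le Q^{o(1)}$. Then, for every $f\in\mathcal Z$,*

$$\langle Hf,(I-\Gamma)Hf\rangle_*\to0\qquad\text{and}\qquad\|PHf-Hf\|_*\to0 .$$

*(ii) If $s$ is bounded, then $\liminf\langle Hf,\Gamma Hf\rangle_*>0$ for every nonzero $f\in L^2(\mu)$.*

*Proof.* Consider observables $g=\psi(U^{-\ell}F,\dots,U^\ell F)$, where $\psi$ is a real polynomial, say of degree $r$. They are dense in $L^2(\mu)$, since $F$ is bounded and generating. Fix one. Below, $C$ depends only on $\psi$, $\ell$ and $B$.

**Step 1. An unbiased estimator of $g$.** Let $w,w'$ be independent centered Gaussian vectors in $\mathbb R^{d(2\ell+1)}$ with covariance $\frac s2I$. Define the real polynomial $\tilde\psi(z)=\mathbb E\,\psi(z+iw')$. The law of $w+iw'$ is invariant under multiplication by unit complex numbers, so $\mathbb E\,\tilde\psi(z+w)=\psi(z)$.

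For $\ell\le q<Q-\ell$, put

$$G_q=\tilde\psi(V_{q-\ell},\dots,V_{q+\ell}),\qquad\eta_q=G_q-g(T^qx).$$

Then

$$\mathbb E[\eta_q\mid x]=0,\qquad\mathbb E\eta_q^2\le\mathbb EG_q^2\le C(1+s)^r .\tag{2}$$

Moreover, $\eta_q$ is a function of $x$ and the block $W^{(q)}=(W_{q-\ell},\dots,W_{q+\ell})$.

**Step 2. An exact identity.** Let $M=(M_q)_{q<Q}$ take finitely many values, with entries bounded by $K$. We have

$$\langle M,(I-\Gamma)Hg\rangle_*=\frac1Q\sum_q\mathbb E\big[(M_q(x)-M_q(x'))\,g(T^qx)\big].$$

The $2\ell$ boundary terms contribute at most $CK/Q$. In the others, substitute $g(T^qx)=G_q-\eta_q$. Since $x$ and $x'$ have the same law given $V$, we have $\mathbb E[(M_q(x)-M_q(x'))G_q]=0$. By (2), $\mathbb E[M_q(x)\eta_q]=0$. The $q$-th expectation therefore equals $\mathbb E[\xi_q\eta_q]$, where $\xi=M(x')$.

**Step 3. An information bound.** We bound this selection bias by mutual information $\mathcal I$, in the manner of [18]. Let $\mathcal I_q=\mathcal I(W^{(q)};(x,\xi))$. Since $W$ is independent of $x$ and $x'\sim\mu_N$,

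$$\mathcal I(W;(x,\xi))=\mathcal I(W;\xi\mid x)\le\operatorname{Ent}(M).$$

The blocks $W^{(q)}$ with $q$ in one residue class modulo $2\ell+1$ are independent, and mutual information is superadditive over independent variables. Hence

$$\sum_q\mathcal I_q\le(2\ell+1)\operatorname{Ent}(M).$$

Squared Hellinger distance is at most relative entropy. By Cauchy–Schwarz, any probability measures $\nu,\nu'$ therefore satisfy

$$\Big|\int\phi\,d\nu-\int\phi\,d\nu'\Big|^2\le2\Big(\int\phi^2d\nu+\int\phi^2d\nu'\Big)\,\mathrm{KL}(\nu\,\|\,\nu').$$

Take $\phi=\xi_q\eta_q$. Let $\nu$ be the joint law of $W^{(q)}$ and $(x,\xi)$, and $\nu'$ the product of these two marginals. By (2), $\int\phi\,d\nu'=0$. The pair $(x,W^{(q)})$ has the same law under $\nu$ and $\nu'$, so both second moments are at most $K^2\mathbb E\eta_q^2$. Thus $|\mathbb E[\xi_q\eta_q]|^2\le CK^2(1+s)^r\mathcal I_q$. Averaging over $q$ gives

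$$|\langle M,(I-\Gamma)Hg\rangle_*|\le CK\left(\sqrt{\frac{(1+s)^r\operatorname{Ent}(M)}Q}+\frac1Q\right).\tag{3}$$

**Step 4. Conclusion.** For $f\in\mathcal Z$, take $M$ from Lemma 8. Under either hypothesis of (i), the right side of (3) tends to zero. Letting $\delta\to0$ gives $\langle Hf,(I-\Gamma)Hg\rangle_*\to0$. By Lemma 6,

$$\limsup\langle Hf,(I-\Gamma)Hf\rangle_*\le\|f\|\,\|f-g\|.$$

Density of the functions $g$, together with (1), proves (i).

For (ii), choose $g$ with $\langle f,g\rangle\ne0$. For $\ell\le q<Q-\ell$, equation (2) gives

$$\mathbb E[f(T^qx)g(T^qx)]=\mathbb E\big[\mathbb E[f(T^qx)\mid V]\,G_q\big].$$

Average over $q$. The boundary terms contribute at most $C\|Hf\|_*/\sqrt Q$, so

$$|\langle f,g\rangle|\le C(1+s)^{r/2}\langle Hf,\Gamma Hf\rangle_*^{1/2}+o(1).\qquad∎$$

### 4.4. Behavior on the orthogonal complement

Let $\Delta_R=\{(x,T^jx):|j|<R\}$. A pair $(x_n,x_m)$ lies in $\Delta_R$ exactly when $|n-m|<R$. The results of this subsection do not use the form of the kernel.

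**Proposition 12.** *Let $f$ be a scalar or vector-valued $L^2$ observable, and let $\delta>0$. There are $R\ge1$ and $a>0$ with the following property. Along an admissible sequence, let $\pi$ be any couplings of $\mu_N$ with itself whose densities with respect to $\mu_N\times\mu_N$ are eventually at most $e^{aQ}$. Then*

$$\limsup\int_{\Delta_R^c}\Big(\big|(Hf^\perp(x),Hf^\perp(y))_Q\big|+\big|(Hf^\perp(x),H\Pi f(y))_Q\big|\Big)\,d\pi\le\delta .$$

*Proof.* Choose $\eta>0$ with $2\eta(2\|f\|+\eta)+2\eta\le\delta$, and apply Lemma 7. Both marginals of $\pi$ equal $\mu_N$, so

$$\int|(A(x),A'(y))_Q|\,d\pi\le\|A\|_*\|A'\|_*$$

for all window-valued $A,A'$. By Lemma 6, replacing $f^\perp,\Pi f$ by $f_1,f_0$ changes the integral by at most $2\eta(2\|f\|+\eta)+o(1)$.

Call $(x,y)\notin\Delta_R$ *bad* if $|(Hf_1(x),Hf_i(y))_Q|>\eta$ for $i=0$ or $i=1$. Since $f_0$ and $f_1$ are bounded, it suffices to prove that $\pi(\text{bad})\to0$.

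Suppose that random variables $t_q$ are bounded by $K$, are $\mathcal A_{n+q}$-measurable, and satisfy $\mathbb E[t_q\mid\mathcal A_{n+q-R}]=0$. Each residue class modulo $R$ is then a martingale difference sequence. For $Q\ge R$, the Azuma–Hoeffding inequality gives

$$\mu\Big(\Big|\frac1Q\sum_{q<Q}t_q\Big|>\eta\Big)\le2R\exp\Big(-\frac{\eta^2Q}{4RK^2}\Big).\tag{4}$$

Take $K>0$ bounding $|f_1(x)\cdot f_i(y)|$ for $i=0,1$, and define $a$ by $3a=\eta^2/(4RK^2)$.

For $N=\infty$, fix $y$ and apply (4) with $n=0$ to $t_q=f_1(T^qx)\cdot f_i(T^qy)$. This gives $\pi(\text{bad})\le4Re^{-2aQ}$.

For finite $N$, regard $t_q=f_1(x_{n+q})\cdot f_i(x_{m+q})$ as a function of $x_0\sim\mu$, where $|n-m|\ge R$. For $i=0$, the second factor is $\mathcal A_{-\infty}$-measurable. For $i=1$, symmetry lets us assume $m\le n-R$, and then the second factor is $\mathcal A_{n+q-R}$-measurable. In both cases (4) applies. So each pair $(x_n,x_m)$ is bad with probability at most $4Re^{-3aQ}$.

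Let $b_{j,Q}$ count the bad pairs with $0\le n,m<2^j$. The sum

$$\sum_{j\ge1}\sum_{Q\ge R}j^{-2}4^{-j}e^{2aQ}\,b_{j,Q}$$

has finite expectation, so it is finite for a.e. $x_0$. For such $x_0$, simultaneously for all $N\ge2$ and $Q\ge R$,

$$(\mu_N\times\mu_N)(\text{bad})\le C(x_0)(\log N)^2e^{-2aQ}.$$

Hence $\pi(\text{bad})\le C(x_0)(\log N)^2e^{-aQ}$ eventually. This tends to zero by admissibility. ∎

**Corollary 13.** *Let $f\in\mathcal Z^\perp$ and $\delta>0$, with $R,a$ as in Proposition 12. Let $P$ be any positive-semidefinite Markov operators on $L^2(\mu_N)$ with symmetric kernels eventually bounded by $e^{aQ}$, and define $\tau$ as before. Then*

$$\limsup\|PHf\|_*^2\le\delta+2R\|f\|^2\limsup\tau .$$

*Proof.* Let $\pi$ be the coupling defined by the kernel. Since $0\le P\le I$,

$$\|PHf\|_*^2\le\int(Hf(x),Hf(y))_Q\,d\pi .$$

The integral over $\Delta_R^c$ is at most $\delta+o(1)$. By symmetry and Lemma 6, the integral over $\Delta_R$ is at most

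$$\int_{\Delta_R}A_Q(f^2)(x)\,d\pi=\|f\|^2\pi(\Delta_R)+o(1).$$

For $N=\infty$, $\pi(\Delta_R)=0$ because $\mu$ is non-atomic. For finite $N$, positive semidefiniteness gives $P_{nm}\le(P_{nn}+P_{mm})/2$, so $\pi(\Delta_R)\le2R\tau$. ∎

## 5. Proof of Theorems 1 and 4

We will repeatedly use

$$e(f)\le\|(I-P)H\Pi f\|_*+\|PHf^\perp\|_* .\tag{5}$$

**Proof of Theorem 1(i).** For fixed $s$, the first term of (5) tends to zero by Proposition 11(i). Given $\delta$, take $a$ from Corollary 13 applied to $f^\perp$. If $s\ge8B^2/a$, then $p\le e^{aQ}$ by Lemma 9. The second term then has upper limit at most $\sqrt\delta$. The statement about averaged operators follows from the triangle inequality and unitarity of $U$. ∎

**Proof of Theorem 1(ii).** First let $f\in\mathcal Z$, and fix $s$. Extend $W$ to a two-sided i.i.d. sequence, and put $V_j=F(T^jx)+W_j$. The algebra $\mathcal V=\sigma(V_j:j\in\mathbb Z)$ is invariant under the product of $T$ with the shift of the noise. By stationarity and Proposition 11(i),

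$$\|f-\mathbb E[f\mid\mathcal V]\|^2=\frac1Q\sum_{q<Q}\|U^qf-\mathbb E[U^qf\mid\mathcal V]\|^2\le\langle Hf,(I-\Gamma)Hf\rangle_*\to0 .$$

The Pinsker algebra of $T$ is therefore a zero-entropy factor of the process $(V_j)$. By (F2), it is contained in $\sigma(V_j:j\ge0)$. Now (1) and martingale convergence give

$$\|f-Pf\|^2\le\|f-\mathbb E[f\mid V_0,\dots,V_{Q-1}]\|^2\to0 .$$

Next let $f\in\mathcal Z^\perp$ be bounded. Such functions are dense in $\mathcal Z^\perp$, because $\Pi$ is a conditional expectation. By (1), it suffices to show that $\langle f,Pf\rangle\to0$ along every parameter sequence with $s\to\infty$. For every $x\in X$, define

$$Pf(x)=\frac{\int k(x,y)u(y)f(y)\,d\mu(y)}{\int k(x,y)u(y)\,d\mu(y)} .$$

If $x$ and $\tilde x$ lie on one stable manifold, Hölder continuity gives $D=\sum_{q\ge0}|F(T^qx)-F(T^q\tilde x)|<\infty$. Then $|\log k(x,y)-\log k(\tilde x,y)|\le4BD/s$ for all $y$ and $Q$. Hence

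$$|Pf(x)-Pf(\tilde x)|\le(e^{8BD/s}-1)\|f\|_\infty\to0 .\tag{6}$$

Let $g$ be a weak limit point of the bounded sequence $Pf$. By Mazur's lemma, convex combinations of terms with indices tending to infinity converge to $g$ almost everywhere. By (6), their pointwise upper limit is constant on each stable manifold. So $g\in\mathcal Z$ by (F3), and $\langle f,g\rangle=0$. ∎

**Proof of Theorem 4.** The kernel of $P_N$ with respect to $\mu_N$ is at most $N$. For every $a>0$, this is eventually at most $e^{aQ}$. Apply Corollary 13 with $\tau\to0$, and let $\delta\to0$. ∎

## 6. Data-driven approximation

By Corollary 13, what remains is to decide when the matrix $P$ concentrates on its diagonal. Keeping a sample in place costs $\log N$ in relative entropy. Moving it to a distant time costs about $2v/\epsilon$ in distance. The threshold comes from comparing these two costs.

**Lemma 14.** *Given $\delta>0$, let $R,a$ be given by Proposition 12 for $f=F$. If $N$ is finite and $Q\ge a^{-1}\log N$ eventually, then*

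$$\limsup\int_{\Delta_R^c}(2v-d_Q^2)_+\,d\pi\le4\delta .$$

*Proof.* By Lemma 9, $p\le N\le e^{aQ}$. Put $\phi=|F^\perp|^2+2F^\perp\cdot\Pi F$, which has integral $v$. Expand the square in $d_Q^2$ and discard the term $|H\Pi F(x)-H\Pi F(y)|_Q^2$. This gives

$$\begin{aligned}d_Q^2(x,y)\ge{}&A_Q\phi(x)+A_Q\phi(y)-2(HF^\perp(x),HF^\perp(y))_Q\\&-2(HF^\perp(x),H\Pi F(y))_Q-2(HF^\perp(y),H\Pi F(x))_Q .\end{aligned}$$

Apply Lemma 6 to the first two terms. For the others, use Proposition 12 and the symmetry of $\pi$. ∎

**Proposition 15.** *In the setting of Lemma 14, let $\epsilon=c/\log N$.*

*(i) Let $c>2v$. Suppose that $Q=O(\log N)$, or that Assumption 2 holds and $Q\le(\log N)^{1+o(1)}$. Then $\limsup\tau\le6\delta/(c-2v)$.*

*(ii) Let $c<2v$. Then $\limsup(1-\tau)\le8\delta/(2v-c)$.*

*Proof.* (i) Apply Lemma 8 to $\Pi F$ with a sufficiently small tolerance. Under either hypothesis, we obtain $M$ with

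$$\limsup\|HF-M\|_*^2\le v+\delta,\qquad\operatorname{Ent}(M)=o(\log N).$$

Let $\pi'$ be the coupling of $\mu_N$ with itself whose coordinates are conditionally independent given a common value of $M$. Its density $p'$ satisfies $\int\log p'\,d\pi'=\operatorname{Ent}(M)$. Moreover,

$$\int d_Q^2\,d\pi'=2\|HF-\mathbb E_{\mu_N}[HF\mid M]\|_*^2\le2v+2\delta+o(1).$$

The function $d_Q^2+\epsilon\log p=\epsilon\log u(x)+\epsilon\log u(y)$ has the same integral under $\pi$ and $\pi'$. Also, $\int\log p\,d\pi'\le\int\log p'\,d\pi'$ by Gibbs' inequality. Therefore

$$\int(d_Q^2+\epsilon\log p)\,d\pi\le2v+2\delta+o(1).\tag{7}$$

Put $b=\pi(\Delta_R)\ge\tau$. Since $(\mu_N\times\mu_N)(\Delta_R)\le2R/N$, monotonicity of relative entropy under coarsening gives

$$\int\log p\,d\pi\ge b\log\frac N{2R}-\log2 .$$

By Lemma 14, $\int d_Q^2\,d\pi\ge2v(1-b)-4\delta-o(1)$. Substituting both bounds into (7) yields $b(c-2v)\le6\delta+o(1)$.

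(ii) Put $c'=v+c/2$, so that $c<c'<2v$. By Lemma 9, each pair of samples has $\pi$-mass at most $k/N$. Every off-diagonal pair belongs to one of three classes.

- Pairs with $d_Q^2\ge c'$ have total mass at most $N^{1-c'/c}\to0$.
- Pairs outside $\Delta_R$ with $d_Q^2<c'$ have total mass at most $4\delta/(2v-c')+o(1)$, by Lemma 14.
- Pairs at a fixed lag $\pm j$, with $0<j<R$, have total mass at most $2\int\exp(-A_Q\phi_j/\epsilon)\,d\mu_N$, where $\phi_j=|F-U^jF|^2$.

We have $\int\phi_j\,d\mu>0$. Otherwise $T^j$ would be the identity, since $F$ generates, and this is impossible for an ergodic non-atomic system. As $\epsilon\to0$, Lemma 6 shows that the third class has vanishing mass. Since $1-\tau$ is the total off-diagonal mass, the claim follows. ∎

**Proof of Theorem 2.** For each $\delta$, Proposition 15 applies once $L\ge1/a$. So in the iterated limit, $\tau\to0$ if $c>2v$, and $\tau\to1$ if $c<2v$.

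Let $c>2v$. For fixed $L$ we have $s\to cL$, so the first term of (5) tends to zero by Proposition 11(i). For the second, fix $\delta$ and take $R,a$ from Corollary 13 applied to $f^\perp$. For $L\ge1/a$ we have $p\le N\le e^{aQ}$, so

$$\limsup_{N\to\infty}\|PHf^\perp\|_*^2\le\delta+2R\|f\|^2\limsup_{N\to\infty}\tau .$$

Let $L\to\infty$ and then $\delta\to0$.

Let $c<2v$. Since $0\le P\le I$, Lemma 6 gives

$$\|(I-P)Hf\|_*^2\le\frac12\int|Hf(x)-Hf(y)|_Q^2\,d\pi\le2\int_{x\ne y}A_Q(f^2)(x)\,d\pi=2(1-\tau)\|f\|^2+o(1).\qquad∎$$

**Proof of Corollary 3.** We have $\operatorname{rank}E\le N\tau/\lambda$. By the spectral theorem,

$$\|EHf-H\Pi f\|_*\le\lambda^{-1}\|PHf^\perp\|_*+(1-\lambda)^{-1}\|(I-P)H\Pi f\|_*\to0 .$$

For $g\in L^2(\mu)$, the functions $SHg$ and $HUg$ differ only at $x_{N-1}$. Hence

$$\|SHg-HUg\|_*^2\le\frac4{NQ}\sum_{n<N+Q}g(x_n)^2\to0 .$$

Both $E$ and $S$ are contractions, and $U\mathcal Z=\mathcal Z$. The claim follows by induction on $j$. ∎

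**Proof of Theorem 5.** (i) This follows from Proposition 11 and the bound $\langle Hf,\Gamma Hf\rangle_*\le\|Hf\|_*\|PHf\|_*$ from Lemma 10.

(ii) Both sequences are admissible and have $s=O(\log Q)$. So Proposition 11(i) controls the first term of (5). By Lemma 9, for every $a>0$ we have $p\le e^{aQ}$ eventually. For the first sequence $\tau=0$. For the second, $\tau\to0$ by Proposition 15(i), applied with every $\delta$. Corollary 13 then controls the second term of (5).

(iii) Let $T$ be the shift on $\{0,1\}^{\mathbb Z}$ and $F$ the zeroth coordinate. Among invariant measures with the weak topology, the ergodic measures and the zero-entropy measures each form a dense $G_\delta$ set [19]. Remove the countably many periodic measures from the ergodic ones. This leaves a Polish space $\mathcal E$ of measures satisfying Assumption 1, in which the zero-entropy measures are dense. On these, $v=0$.

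The fully supported Markov measures of finite order are also dense in $\mathcal E$. They have trivial Pinsker algebra, so on them $v=\operatorname{Var}_\mu F$. The variance is continuous and positive on $\mathcal E$. Hence $v$ has no point of continuity.

Suppose that the statistics $v_N$ exist, and truncate them to $[0,1]$. Then $v$ is the pointwise limit of the continuous functions $\mu\mapsto\int v_N\,d\mu$. By Baire's theorem it has a point of continuity, a contradiction. ∎

**Remark.** The scale $\log N$ in Theorem 4 is sharp. Take $Q=\lceil L\log N\rceil$ with $L$ fixed, and $\epsilon=c/\log N$ with $c>8B^2$. Lemma 9 gives $\tau\le N^{8B^2/c-1}\to0$. Yet by Theorem 5(i), no nonzero observable is annihilated.

## 7. Examples and discussion

### 7.1. Three classes of systems

**Mixing systems of zero entropy.** Suppose that the Pinsker factor is isomorphic to a map $T_0$ of a compact manifold for which the Lipschitz constant of $T_0^n$ grows at most polynomially. The windows of any Lipschitz function are then covered by polynomially many cubes, so Assumption 2 holds.

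This includes horocycle flows of compact hyperbolic surfaces. It also includes smooth time changes of linear flows on tori, such as the mixing flows of Fayad [20] on which an experiment in [1] is based. For these systems the fixed-bandwidth limit retains only constants. Here $v=0$, and for every $c>0$ each observable is retained by a vanishing fraction of the eigenvectors.

**Two sources with the same spectrum.** Let $T$ be the product of the time-one geodesic and horocycle maps of a compact hyperbolic surface, observed through any bounded generating $F$. The Pinsker factor is the horocycle coordinate. Both coordinates have countable Lebesgue spectrum, so $\Pi$ is not a function of $U$, and no time-invariant linear filter realizes it. By Theorem 5(ii), the delay kernel recovers it along almost every trajectory in a single limit.

**Eigenfunctions orthogonal to the data.** Let $\theta$ evolve by an irrational rotation, and let $\omega$ be an independent sequence of fair signs. Put $F(\theta,\omega)=(2+\cos\theta)\,\omega_0$. Then $F$ generates, but it is orthogonal to every Koopman eigenfunction. The observability condition of [1] fails, and the fixed-bandwidth limit is trivial. Theorems 1(i) and 2(i) nevertheless recover all functions of $\theta$, because Proposition 11 uses polynomials of every degree in the measurements.

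### 7.2. Discussion

The tradeoff described in [1] is governed by the bandwidth. At fixed $\epsilon$, only point spectrum survives. When $\epsilon Q$ is bounded, no observable is lost entirely. As the value of $\epsilon Q$ increases after the limit $Q\to\infty$, exactly the Pinsker factor remains. With $N$ samples and the windows of Theorem 2, the bandwidth can be lowered to any multiple of $1/\log N$ above $2v/\log N$. Below that value, the matrix merely reproduces the data.

The results have several restrictions. The proof of retention uses both the Gaussian shape and the bistochastic normalization, and we make no claim for the finite-$Q$ normalization of [1]. The data-driven statements concern the sampled trajectory from $\mu$-almost every initial point. They give neither rates nor out-of-sample guarantees. The critical case $c=2v$ is left open.
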